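# HOW MUCH INDEPENDENCE DOES THE CENTRAL LIMIT THEOREM FOR CLASSES OF SETS NEED?

Claude

*Autonomous unpublished manuscript*

We study empirical processes indexed by a countable class of sets when the $n$ observations, all of law $P$, are only $k_n$-wise independent. If $\liminf k_n/n^{1/2}>0$, every such array satisfies the central limit theorem (CLT) over exactly the $P$-Donsker classes. If $k_n=o(n^{1/2})$, both inclusions can fail. For uniformly bounded classes of functions, the Donsker property can be lost whenever $k_n=o(n)$. We also treat fixed $n$ and arbitrary countable classes of sets. The quantity $1+E\sup|n(P_n-P)|$ is within absolute constant factors of its i.i.d. value once the order of independence exceeds a large constant times that value, or times one plus the Vapnik–Červonenkis entropy. The lower bounds come from Jensen's formula for random polynomials.

*MSC* 2020: Primary 60F17; secondary 60B12, 60E15.

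*Key words and phrases.* Empirical processes, Donsker classes, $k$-wise independence, Sudakov minoration, generic chaining.

## 1. Introduction

Let $P$ be a probability measure on $(S,\mathscr S)$, let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $\mathscr C\subset\mathscr S$ be countable. The class $\mathscr C$ is $P$-Donsker if $n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P)$ converges in law in $\ell^\infty(\mathscr C)$ to a tight Gaussian process $G_P$. Continuing the work of Dudley (1978), Giné and Zinn (1984), cited below as [GZ], characterized these classes by two conditions. The class must be pregaussian, and the sets $A\,\Delta\,B$ of probability at most $\varepsilon n^{-1/2}$ must have small random entropy. Talagrand (1988) showed that the second condition can be replaced by $\ln\Delta^{\mathscr C}(X_1,\dots,X_n)=o_P(n^{1/2})$, where $\Delta^{\mathscr C}$ counts the traces of $\mathscr C$ on the sample.

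Our question comes from a sufficient condition in [GZ], their Theorem 4.8. It controls the small sets through the probability that about $n^{1/2}$ given observations all fall in one of them. The rest of the class is represented by a net with $\exp(o(n^{1/2}))$ members, for which moments of order $n^{1/2}$ suffice. Neither step involves more than about $n^{1/2}$ observations at a time. *Is the CLT for a class of sets therefore decided by the $n^{1/2}$-dimensional marginals of the sample?*

Call $Y=(Y_1,\dots,Y_n)$ a *$k$-sample* if any $k$ or fewer of its coordinates are i.i.d. with law $P$. A *$k_n$-array* is a sequence $\{Y^n\}$ in which $Y^n$ is a $k_n$-sample of size $n$. Such a sample might cluster in a member of $\mathscr C$. It might also be distributed more evenly than an i.i.d. sample, so that a non-Donsker class satisfies the CLT. Theorem 5.2 excludes both possibilities for countable classes of sets when

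$$\liminf_n k_n/n^{1/2}>0. \tag{1.1}$$

Under (1.1), the CLT for one $k_n$-array, the CLT for all of them, and the Donsker property are equivalent.

There is a corresponding inequality for fixed $n$. Write $X=(X_1,\dots,X_n)$ and

$$Z_Y=\sum_{i\le n}(\delta_{Y_i}-P),\qquad D(Y)=1+E\|Z_Y\|_{\mathscr C},\qquad H_n=1+E\ln\Delta^{\mathscr C}(X),$$

where $\|\cdot\|_{\mathscr C}$ is the supremum norm. Theorem 5.1 gives an absolute constant $K$ such that, for every countable $\mathscr C$ and every $k$-sample,

$$K^{-1}\,(k\wedge D(X))\le k\wedge D(Y)\le K\,(k\wedge D(X)). \tag{1.2}$$

The truncation at $k$ can be removed if $k\ge KH_n$.

Tail bounds for a single $k$-wise independent sum are classical (Bellare and Rompel, 1994; Schmidt, Siegel and Srinivasan, 1995), and they yield union bounds for finite classes. Narayanan (2018) treats maxima of random walks. Benjamini, Gurel-Gurevich and Peled (2012) study the independence needed by particular Boolean functions. We know of no earlier result covering all Donsker classes, nor of a lower bound like (1.2), even for finite classes. The difficulty is that symmetrization and concentration of suprema are both unavailable.

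The paper is arranged as follows. Section 2 gathers known tools. Section 3 deals with small sets. It uses spread measures, as in Alweiss, Lovett, Wu and Zhang (2021) and Frankston, Kahn, Narayanan and Park (2021). Its closest precedent is Sheshadri (2026), who treats spread families of $r$-sets under $2r$-wise independence through the moments of a polynomial of degree $r$ that has mean one and vanishes when the family is missed. We need only a fraction of a set to be captured, which permits a simple explicit polynomial. We must also prevent cancellation between $A\setminus B$ and $B\setminus A$.

Section 4 extends Sudakov's minoration and Talagrand's (1987) lower bound to $k$-samples, for well separated finite classes. Section 5 contains the main theorems. Section 6 shows that (1.1) cannot be weakened and that it does not suffice for classes of functions.

## 2. Basic preliminaries

All classes are countable and nonempty, and sets are identified with their indicators. The letter $K$ denotes absolute constants that may change from line to line. The order $k\ge1$ need not be an integer, and $X$ is a $k$-sample for every $k$.

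(a) *Moments.* For sample size $n$, put $\sigma(f)^2=n\operatorname{Var}_Pf$ and $\sigma(A,B)=\sigma(1_A-1_B)$. The integer moments of $Z_Y(f)$ of order at most $k$ equal those of $Z_X(f)$. Bernstein's inequality therefore gives

$$\|Z_Y(f)\|_p\le K\big(p^{1/2}\sigma(f)+p\|f\|_\infty\big),\qquad 1\le p\le k-2. \tag{2.1}$$

In particular, $|Z_Y(f)|$ exceeds $e$ times the right side with probability at most $e^{-p}$. If $k\ge4$ and $\|f\|_\infty\le1$, then $EZ_Y(f)^4\le3\sigma(f)^4+4\sigma(f)^2$, and Hölder's inequality yields

$$\sigma(f)\le 1+3E|Z_Y(f)|. \tag{2.2}$$

(b) *The CLT.* We say that $\mathscr C$ *satisfies the CLT for* $\{Y^n\}$ if $n^{-1/2}Z_{Y^n}$ converges in law in $\ell^\infty(\mathscr C)$ to a tight version of $G_P$. This implies that $\mathscr C$ is pregaussian.

When $k_n\to\infty$, the finite dimensional distributions converge by the method of moments. The CLT is then equivalent to total boundedness for the distance $P(A\,\Delta\,B)$ together with

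$$\lim_{\delta\downarrow0}\limsup_n\Pr\Big\{\sup_{P(A\Delta B)\le\delta}|Z_{Y^n}(A)-Z_{Y^n}(B)|>xn^{1/2}\Big\}=0\quad\text{for all }x>0 \tag{2.3}$$

(van der Vaart and Wellner, 1996, Section 1.5). Define

$$\mathscr D_\delta=\{A\setminus B: A,B\in\mathscr C,\ P(A\,\Delta\,B)\le\delta\},\qquad M_\delta(Y)=\max_{C\in\mathscr D_\delta}\#\{i:Y_i\in C\}.$$

**2.1. THEOREM.** (a) *If $\mathscr C$ is $P$-Donsker, then*
$$\lim_{\delta\downarrow0}\limsup_n n^{-1/2}E\|Z_X\|_{\mathscr D_\delta}=0.$$

(b) *A pregaussian class $\mathscr C$ is $P$-Donsker if there are $\tau,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,*
$$\Pr\{M_{\varepsilon/m^{1/2}}(X_1,\dots,X_m)\ge\tau\varepsilon m^{1/2}\}\to0 .$$

Part (a) follows from symmetrization and [GZ, Theorem 2.14], because the class of all $A\setminus B$ is Donsker (van der Vaart and Wellner, 1996, Section 2.10). Part (b) is [GZ, Theorem 3.2], in the form of their Corollary 4.4 and Remark 4.5(b).

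(c) *Chaining.* For a finite class $T$ on which $\sigma$ is a metric, let

$$\gamma_2(T)=\inf\max_{t\in T}\sum_{j\ge0}2^{j/2}\sigma(t,T_j),$$

the infimum being over $T_j\subset T$ with $\#T_0=1$ and $\#T_j\le2^{2^j}$. If $T$ is $a$-separated, the definition gives $a(\ln\#T)^{1/2}\le K\gamma_2(T)$. We use the following case of the partitioning theorem of Talagrand (2021, Sections 2.8–2.9).

**2.2. THEOREM.** *Let $F\ge0$ be a nondecreasing function of the nonempty subsets of $T$, and let $c^*>0$. Suppose that*
$$F\Big(\bigcup_{l\le m}V_l\Big)\ge c^*b\,2^{j/2}+\min_{l\le m}F(V_l)$$
*whenever $j\ge1$, $m=2^{2^j}$, $b>0$, and each $V_l$ lies within distance $b/8$ of a point $t_l\in T$, where $b\le\sigma(t_l,t_{l'})\le32b$ for $l\ne l'$. Then $\gamma_2(T)\le K(F(T)/c^*+\operatorname{diam}T)$.*

The usual chaining upper bound needs only (2.1).

**2.3. LEMMA.** *If $\emptyset\in T$, $\#T\le e^h$, $h\ge1$ and $k\ge18h$, then every $k$-sample satisfies $E\|Z_Y\|_T\le K(\gamma_2(T)+h)$.*

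PROOF. Take optimal sets $T_j$. Let $J$ be the first index with $2^J\ge2h$, and replace $T_J$ by $T$. Let $\pi_jt$ be a nearest point to $t$ in $T_j$, and put $p_j=2^{j+2}$. For $1\le j\le J$ we have $p_j\le k-2$, and there are at most $2^{2^{j+1}}$ links $f=\pi_jt-\pi_{j-1}t$.

Let $\Theta$ be the maximum of $|Z_Y(f)|/(p_j^{1/2}\sigma(f)+p_j)$ over all these links. By (2.1), $\Pr\{\Theta>Kx\}\le\sum_{j\ge1}(2/x^2)^{2^{j+1}}$, so $E\Theta\le K$. Summing along the chain gives
$$|Z_Y(t)-Z_Y(\pi_0t)|\le K\Theta\,(\gamma_2(T)+h)$$
for all $t\in T$, including $t=\emptyset$. □

(d) *Polynomials.* Let $[Q]_R$ be the quadratic mean of a polynomial $Q$ on the circle $|z|=R$. If $Q(0)=1$, the mean of $\ln|Q|$ on this circle is nonnegative. If, in addition, $Q$ vanishes to order at least $s$ at $z=1$, Jensen's formula gives

$$[Q]_R\ge R^s,\qquad R\ge1. \tag{2.4}$$

## 3. Counting observations in small sets

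Fix a countable class $\mathscr D$. For a sample $Y$ of any size, let $M(Y)=\max_{C\in\mathscr D}\#\{i:Y_i\in C\}$. We write $Y_I=(Y_i)_{i\in I}$.

**3.1. LEMMA.** *Let $r\ge1$ be an integer. Let $W$ be an $r$-sample of size $m$ with $\alpha=\Pr\{M(W)\ge r\}>0$, and let $Y$ be a $2r$-sample of size $n\ge m$. For $1\le j\le r$ there is a symmetric probability density $\phi_j$ with respect to $P^j$, vanishing outside $\bigcup_{C\in\mathscr D}C^j$, with the following property. If $U_0=1$ and*

$$U_j=\binom nj^{-1}\sum_{\#I=j}\phi_j(Y_I),\qquad \Psi(z)=\sum_{j=0}^r\binom rj z^j(1-z)^{r-j}U_j,$$

*then*

$$E[\Psi]_R^2\le\alpha^{-1}(1+R^2m/n)^r,\qquad R>0. \tag{3.1}$$

PROOF. On $\{M(W)\ge r\}$, select measurably $r$ indices whose observations lie in a common member of $\mathscr D$. List these observations in uniformly random order, and condition on that event.

There are $j!\binom rj$ ordered $j$-tuples of distinct selected indices. They are among the $j!\binom mj$ ordered $j$-tuples of distinct indices, each of which gives a vector of unconditional law $P^j$. Hence the first $j$ listed observations have a symmetric density
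$$\phi_j\le\alpha^{-1}\binom mj\Big/\binom rj.$$
It has the required support, and the $\phi_j$ are the marginals of $\phi_r$. Put $\phi_0=1$.

Consider the Hoeffding projections
$$\psi_j(x)=\sum_{J\subset\{1,\dots,j\}}(-1)^{j-\#J}\phi_{\#J}(x_J).$$
The function $\psi_j$ integrates to zero in each variable, and $\|\psi_j\|_2^2\le\|\phi_j\|_2^2\le\|\phi_j\|_\infty$. Its $U$-statistic equals $\sum_i(-1)^{j-i}\binom ji U_i$. By the binomial theorem,

$$\Psi(z)=\sum_{j=0}^r\binom rj z^j\binom nj^{-1}\sum_{\#I=j}\psi_j(Y_I).$$

The variables $\psi_{\#I}(Y_I)$ are orthogonal, since any two of them involve at most $2r$ observations. Thus

$$E[\Psi]_R^2=\sum_j\binom rj^2R^{2j}\frac{\|\psi_j\|_2^2}{\binom nj}\le\alpha^{-1}\sum_j\binom rjR^{2j}\Big(\frac mn\Big)^j. \qquad\square$$

**3.2. PROPOSITION.** *Let $W$ be an $r$-sample of size $m$ and $Y$ a $2r$-sample of size $n\ge m$. For integers $1\le s\le r$,*

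$$\Pr\{M(W)\ge r\}\,\Pr\{M(Y)\le r-s\}\le2^r(m/n)^s.$$

PROOF. If $M(Y)\le r-s$, then $U_j=0$ for $j>r-s$, so $\Psi$ vanishes to order at least $s$ at $1$. Also $\Psi(0)=1$. Compare (2.4) with (3.1) for $R^2=n/m$. □

**3.3. COROLLARY.** *Let $\mu=EM(X)$. If $Y$ is a $k$-sample of size $n$ and $k\ge4\mu+12$, then $EM(Y)\le K(1+\mu)$.*

PROOF. Let $s=\lceil\mu\rceil+2$, so that $\Pr\{M(X)\le2s\}\ge1/2$. For an integer $8\le b\le n$, divide $Y$ into $b$ blocks of size at most $2n/b$. If $M(Y)\ge4sb$, some block $W$ has $M(W)\ge4s$. Applying Proposition 3.2 to each block and to $X$ gives
$$\Pr\{M(Y)\ge4sb\}\le2b(8/b)^{2s}\le Kb^{-3}.$$
The probability is zero for $b>n$. Summing over $b$ proves the result. □

In the other direction, many observations in $A\setminus B$ do not by themselves make $Z_Y(A)-Z_Y(B)$ large, since $B\setminus A$ might contain as many. The next result rules this out.

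**3.4. PROPOSITION.** *Let $n\ge16m$ and $\delta>0$, and let $s\ge10^5n\delta$ be an integer. Suppose that $\alpha=\Pr\{M_\delta(X_1,\dots,X_m)\ge4s\}>0$. If $Y$ is an $8s$-sample of size $n$, then with probability at least*
$$1-2\alpha^{-1}16^{-s}-2s\,4^{-s}$$
*there are $A,B\in\mathscr C$ with $P(A\,\Delta\,B)\le\delta$ and $Z_Y(A)-Z_Y(B)\ge s/2$.*

PROOF. Apply Lemma 3.1 with $\mathscr D=\mathscr D_\delta$, $r=4s$ and $R=4$. It gives $E[\Psi]_4^2\le\alpha^{-1}16^s$.

Suppose that $U_j\le9^{-4s}$ for all $j>2s$. The corresponding terms of $\Psi$ then have total modulus at most $1$ on $|z|=4$. The remaining terms form a polynomial that equals $1$ at $0$ and vanishes to order at least $2s$ at $1$. By (2.4), $[\Psi]_4\ge16^s-1$. Consequently,

$$\Pr\Big\{\max_{2s<j\le4s}U_j\le9^{-4s}\Big\}\le2\alpha^{-1}16^{-s}. \tag{3.2}$$

Enumerate the pairs $(A,B)$ with $P(A\,\Delta\,B)\le\delta$. When $\phi_j(Y_I)>0$, let $(A_I,B_I)$ be the first pair such that $Y_i\in A_I\setminus B_I$ for all $i\in I$. This pair depends only on $Y_I$. Call $I$ *bad* if at least $s$ observations lie in $B_I\setminus A_I$; their indices are necessarily outside $I$.

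Let $U_j'$ be the part of $U_j$ that comes from bad $I$. Since $j+s\le8s$, a union bound over the $s$ further indices gives

$$EU_j'\le\binom ns\delta^s\le(e\,10^{-5})^s\le4^{-s}9^{-4s}.$$

Outside an event of probability at most $2s\,4^{-s}$, we therefore have $U_j'\le9^{-4s}$ for all $2s<j\le4s$. Together with (3.2), this produces, with the stated probability, a set $I$ of size greater than $2s$ that has positive weight and is not bad. For this set,
$$Z_Y(A_I)-Z_Y(B_I)\ge2s-s-n\delta\ge s/2.\qquad\square$$

## 4. Minoration under limited independence

We first prove a one-sided Sudakov inequality. Its exceptional probability is small enough to replace concentration when the inequality is iterated.

**4.1. LEMMA.** *There are absolute constants $c\in(0,1)$, $u_0\ge1$ and $L\ge18$ with the following property. Let $u=\ln m\ge u_0$, and let the sets $C_1,\dots,C_m$ satisfy*
$$a\le\sigma(C_l,C_{l'})\le64a,\qquad \sigma(C_l,C_{l'})^2\ge Lu\qquad(l\ne l').$$
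*Then every $k$-sample of size $n$ with $k\ge Lu$ satisfies*
$$\Pr\Big\{\max_lZ_Y(C_l)-Z_Y(C_1)<ca\,u^{1/2}\Big\}\le e^{-cu}.$$

PROOF. Put $\eta=10^{-3}$. Taking $L$ large makes $u/a^2$ and $u/k$ as small as we wish. The constants $K$ in this proof do not depend on $L$.

*Step 1: a nearly orthogonal subfamily.* View $t_l=1_{C_l}-P(C_l)$ as points in the space of centered functions, with inner product $\langle f,g\rangle=nP(fg)$ and norm $\sigma$. Let $\operatorname{rad}\mathscr U$ denote the radius of the smallest ball containing $\mathscr U$. Choose a nonempty $\mathscr U\subset\{t_1,\dots,t_m\}$ that maximizes
$$\ln\#\mathscr U-\beta(\operatorname{rad}\mathscr U)^2,\qquad \beta=\frac{u}{2(64a)^2}.$$
The maximum is at least $u/2$, so $\#\mathscr U\ge2$ and $\rho=\operatorname{rad}\mathscr U\in[a/2,64a]$. The center $\bar t$ of the smallest ball lies in the convex hull of $\mathscr U$. Put $v=\beta\eta^2\rho^2$. Then
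$$2^{-15}\eta^2u\le v\le u.$$

By maximality, a ball of squared radius $(1-\eta^2)\rho^2$ contains a proportion at most $e^{-v}$ of $\mathscr U$. This applies to the points within distance $\rho/2$ of $\bar t$. For any unit vector $\omega$, it also applies to the points with $\langle t-\bar t,\omega\rangle\ge\eta\rho$, since they lie in such a ball centered at $\bar t+\eta\rho\omega$.

Let $\mathscr G$ consist of the functions $f=t-\bar t$, $t\in\mathscr U$, with $\sigma(f)\ge\rho/2$. For large $u_0$, at least half of $\mathscr U$ is retained. Every $f\in\mathscr G$ satisfies $Pf=0$, $|f|\le2$, $\sigma(f)\le\rho$ and

$$\#\{g\in\mathscr G:\langle f,g\rangle>\eta\rho^2\}\le2e^{-v}\,\#\mathscr G. \tag{4.1}$$

*Step 2: a polynomial with small quadratic mean.* Put $R=v^{1/2}/\rho$. We may assume $R\le1/16$. Define
$$\Phi(z)=\frac1{\#\mathscr G}\sum_{f\in\mathscr G}\ \prod_{i\le n}\big(1+zf(Y_i)\big),$$
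and let $Q$ be the Taylor polynomial of $\Phi$ at $0$ of degree $d=\lfloor k/2\rfloor$. Then $Q(0)=1$, and $E|Q(z)|^2$ has the same value as for an i.i.d. sample. For such a sample the coefficients of $\Phi$ are orthogonal, so truncation decreases the second moment. By (4.1),

$$E[Q]_R^2\le\frac1{(\#\mathscr G)^2}\sum_{f,g}\Big(1+\frac{R^2\langle f,g\rangle}n\Big)^n\le e^{\eta v}+2e^{-v}e^{v}\le3e^{\eta v}.$$

Apply Markov's inequality to this bound, and apply (2.1) with $p=2u$ to each $f$ and $f^2$. Outside an event of probability at most $3e^{-\eta v}+2e^{-u}$, we obtain, for all $f\in\mathscr G$,

$$[Q]_R^2\le e^{2\eta v},\qquad |Z_Y(f)|\le K\rho u^{1/2},\qquad \rho^2/8\le\sum_if(Y_i)^2\le2\rho^2. \tag{4.2}$$

Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, (4.2) implies $|\Phi|\le e^{Ku}$ on $|z|=2R$. For large $L$, Cauchy's estimates then give

$$|\Phi-Q|\le2^{-d}e^{Ku}\le e^{-u}\quad\text{on }|z|=R. \tag{4.3}$$

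*Step 3: some sum is large.* Suppose that (4.2) holds and that $Z_Y(f)\le\eta\rho v^{1/2}$ for all $f\in\mathscr G$. Consider the arc $|z|=R$, $|\arg z|\le\pi/6$. On it, $\operatorname{Re}z\ge0$ and $\operatorname{Re}z^2\ge R^2/2$. For $|w|\le1/8$ we have $\ln|1+w|\le\operatorname{Re}(w-w^2/2)+|w|^3$. Hence, on the arc,

$$\sum_i\ln|1+zf(Y_i)|\le\eta v-\frac{R^2}8\sum_if(Y_i)^2\le\eta v-\frac v{64}.$$

By (4.3), $|Q|\le2e^{\eta v-v/64}$ there. The arc is one sixth of the circle, and the mean of $\ln^+|Q|$ over the whole circle is at most $\frac12\ln(1+[Q]_R^2)$. The mean of $\ln|Q|$ is therefore at most
$$\ln2+2\eta v-v/384.$$
This is negative for large $u_0$, which contradicts $Q(0)=1$.

Thus (4.2) implies $\max_lZ_Y(t_l-\bar t)\ge2c_0a\,u^{1/2}$ for an absolute $c_0>0$. Finally, $\sigma(t_1-\bar t)\le64a$ and $|t_1-\bar t|\le2$. Use (2.1) with $p=\theta u$, where $\theta>0$ is a small absolute constant. It gives $Z_Y(t_1-\bar t)\le c_0a\,u^{1/2}$ except with probability $e^{-\theta u}$. Subtracting, and taking $c$ small and $u_0$ large, completes the proof. □

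From now on $c$, $u_0$ and $L$ are fixed.

**4.2. PROPOSITION.** *Let $h\ge1$. Let $T$ be a class of at most $e^h$ sets with $\sigma(A,B)^2\ge Lh$ for distinct $A,B\in T$. If $Y$ is a $k$-sample of size $n$ with $k\ge Lh$, then*
$$\gamma_2(T)\le K(1+E\|Z_Y\|_T).$$

PROOF. An *$a$-splitting* of $V\subset T$ is a family of $m\ge2$ nonempty subsets $V_l\subset V$, each of diameter at most $a/2$, such that points in different $V_l$ are at distance between $a$ and $64a$. Set $F=0$ on singletons, and define recursively
$$F(V)=\max\Big\{a(\ln m)^{1/2}+\min_lF(V_l)\Big\},$$
the maximum being over all splittings of $V$. The function $F$ is nondecreasing. The families in Theorem 2.2 are $(3b/4)$-splittings, so

$$\gamma_2(T)\le K(F(T)+\operatorname{diam}T). \tag{4.4}$$

Let $c_1=c/(1+(3/c)^{1/2})$. We claim that for every nonempty $V\subset T$ and every $w\ge u_0$, there is a nonrandom $C\in V$ such that

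$$\Pr\Big\{\max_VZ_Y-Z_Y(C)<c_1\big(F(V)-2w^{1/2}\operatorname{diam}V\big)\Big\}\le2e^{-cw}. \tag{4.5}$$

We use induction on $\#V$. The claim is trivial for singletons. Otherwise take an optimal splitting, and put $u=\ln m$.

If $u<w$, then
$$F(V_1)-2w^{1/2}\operatorname{diam}V_1\ge F(V)-2aw^{1/2}\ge F(V)-2w^{1/2}\operatorname{diam}V.$$
So (4.5) for $V_1$ implies (4.5) for $V$.

If $u\ge w$, apply the induction hypothesis to each $V_l$ with parameter $3u/c$, obtaining sets $C_l\in V_l$. Since $u\le h$, Lemma 4.1 applies to these sets. The exceptional events have total probability at most $2me^{-3u}+e^{-cu}\le2e^{-cw}$. Outside them,

$$\max_VZ_Y-Z_Y(C_1)\ge ca\,u^{1/2}+c_1\Big(\min_lF(V_l)-a(3u/c)^{1/2}\Big)=c_1F(V).$$

This proves (4.5).

Now take $V=T$ and an absolute constant $w\ge u_0$ with $2e^{-cw}\le1/2$. We get $F(T)\le K(E\|Z_Y\|_T+\operatorname{diam}T)$. Bound the diameter by (2.2), and use (4.4). □

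## 5. The comparison theorem and the CLT

**5.1. THEOREM.** *There is an absolute constant $K$ such that, for every $P$, every countable class of sets $\mathscr C$ and every $k$-sample $Y$ of size $n$:*

(a) *if $k\ge K(D(X)\wedge H_n)$, then $K^{-1}D(X)\le D(Y)\le KD(X)$;*

(b) *for arbitrary $k\ge1$, the inequalities* (1.2) *hold.*

PROOF. (a) Replace each set of probability greater than $1/2$ by its complement, and adjoin $\emptyset$. This leaves $D$ unchanged and at most triples $H_n$. We then have
$$nP(A\,\Delta\,B)/2\le\sigma(A,B)^2\le nP(A\,\Delta\,B).$$

Let $h$ be the least positive integer such that every subfamily of $\mathscr C$ with mutual distances $P(A\,\Delta\,B)>2Lh/n$ has at most $e^h$ members. Let $T$ be a maximal such family containing $\emptyset$. Put
$$\delta=2Lh/n,\qquad \mu=EM_\delta(X),\qquad \Gamma=\gamma_2(T)+h+\mu.$$
We first show that, for a large absolute constant $K_0$,

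$$K^{-1}\Gamma\le D(Y)\le K\Gamma\qquad\text{whenever }k\ge K_0(h+\mu). \tag{5.1}$$

By maximality of $T$,
$$\|Z_Y\|_{\mathscr C}\le\|Z_Y\|_T+M_\delta(Y)+n\delta.$$
The upper bound in (5.1) thus follows from Lemma 2.3 and Corollary 3.3.

For the lower bound we treat the three terms of $\Gamma$ separately. Proposition 4.2 gives $\gamma_2(T)\le KD(Y)$.

If $h\ge2$, minimality of $h$ provides a family $T'$ of $\lfloor e^{h-1}\rfloor$ sets with mutual distances greater than $2L(h-1)/n$. Proposition 4.2, applied with $h-1$, gives $h\le K\gamma_2(T')\le KD(Y)$. For $h=1$ we have $h\le D(Y)$ trivially.

It remains to bound $\mu$ when $\mu>K_1h$, where $K_1$ is a large absolute constant. Then $n\ge\mu\ge16$. Put $m=\lfloor n/16\rfloor$ and $M'=M_\delta(X_1,\dots,X_m)$. Subadditivity gives $EM'\ge\mu/32$. Deleting an observation lowers $M'$ by at most one, and only the observations in a fixed maximizing set can lower it. The Efron–Stein inequality therefore gives $\operatorname{Var}M'\le EM'$.

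Let $s=\lfloor\mu/256\rfloor$. For large $K_1$ we have $\Pr\{M'\ge4s\}\ge1/2$ and $s\ge10^5n\delta$. By Proposition 3.4, $\|Z_Y\|_{\mathscr C}\ge s/4$ with probability at least $1/2$. Thus $\mu\le KD(Y)$, and (5.1) is proved.

Since (5.1) applies to $X$, we have $h+\mu\le KD(X)$. To finish (a), it suffices to show that also $h+\mu\le KH_n$.

If $h\ge2$, the members of $T'$ have distinct traces on $X$ with probability at least $1-e^{-2(L-1)(h-1)}\ge1/2$. Hence $h\le KH_n$. Next, $\Delta^{\mathscr D_\delta}\le(\Delta^{\mathscr C})^2$. Symmetrization of the i.i.d. sample and the maximal inequality for Rademacher sums give
$$\mu\le n\delta+2E\big(4M_\delta(X)\ln\Delta^{\mathscr C}(X)\big)^{1/2}\le2Lh+4(\mu H_n)^{1/2}.$$
So $\mu\le KH_n$.

(b) Let $K_2\ge1$ be the constant in (a), and put $x=k/(4K_2)$. If $D(X)\le4x$, apply (a). Otherwise the upper bound in (1.2) is immediate, and we must show that $D(Y)\ge x/K$.

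We may assume $x>1$. If $E|Z_X(C)|\ge x$ for some $C\in\mathscr C$, then $\sigma(C)\ge x$ and (2.2) suffices. If there is no such set, adjoin the members of $\mathscr C$ one at a time. Each step increases $D(X)$ by at most $x$, so some finite subclass has $3x\le D(X)\le4x$. Apply (a) to that subclass. □

**5.2. THEOREM.** *Let $\mathscr C$ be a countable class of sets, and assume that $\liminf k_n/n^{1/2}>0$. The following are equivalent:*

(i) *$\mathscr C$ is $P$-Donsker;*

(ii) *$\mathscr C$ satisfies the CLT for every $k_n$-array;*

(iii) *$\mathscr C$ satisfies the CLT for some $k_n$-array.*

PROOF. Fix $\theta>0$ such that $k_n\ge\theta n^{1/2}$ for large $n$.

Assume (i). By Theorem 2.1(a), the class $\mathscr D_\delta$ satisfies the hypothesis of Theorem 5.1(a) when $\delta$ is small and $n$ is large. Hence

$$\lim_{\delta\downarrow0}\limsup_nn^{-1/2}E\|Z_{Y^n}\|_{\mathscr D_\delta}=0.$$

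Since $1_A-1_B=1_{A\setminus B}-1_{B\setminus A}$, this implies (2.3). Total boundedness follows from (i), so (ii) holds.

Clearly (ii) implies (iii).

Assume (iii). Then $\mathscr C$ is pregaussian and the array satisfies (2.3). We verify the condition of Theorem 2.1(b) with $\tau=10^7$ and $\varepsilon_0=\theta/\tau$. Fix $0<\varepsilon<\varepsilon_0$, and put
$$n=16m,\qquad\delta=\varepsilon m^{-1/2},\qquad s=\lfloor\tau\varepsilon m^{1/2}/4\rfloor.$$
For large $m$ we have $s\ge10^5n\delta$ and $8s\le k_n$.

Suppose that the probabilities in Theorem 2.1(b) stay bounded away from zero along a subsequence. Along it, with probability tending to one, Proposition 3.4 supplies $A,B\in\mathscr C$ with
$$P(A\,\Delta\,B)\le\delta,\qquad Z_{Y^n}(A)-Z_{Y^n}(B)\ge s/2.$$
Since $\delta\to0$ and $s/(2n^{1/2})\to\tau\varepsilon/32$, this contradicts (2.3). □

**5.3. REMARKS.** (1) For a given Donsker class, the proof of (i) ⇒ (ii) also works if $k_n\to\infty$ and $k_n\ge KH_n$, because the entropy of $\mathscr D_\delta$ is at most twice that of $\mathscr C$. Here $H_n=o(n^{1/2})$, by Talagrand (1988) and [GZ, Remark 2.21].

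(2) Theorem 5.1 also applies to non-Donsker classes. Let $P$ be uniform on $[0,1]^2$, and let $\mathscr C$ consist of the lower layers that are finite unions of rectangles $[0,x]\times[0,y]$ with rational corners. Then $D(X)$ is of order $n^{1/2}(\ln n)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). A trace is determined by its maximal points, and $j$ random points form an antichain with probability $1/j!$. Hence
$$E\Delta^{\mathscr C}(X)\le\sum_j\binom nj\frac1{j!}\le e^{2\sqrt n}.$$
For large $K$, every $Kn^{1/2}$-sample therefore has expected discrepancy of exact order $n^{1/2}(\ln n)^{3/4}$.

## 6. Sharpness, and the case of functions

In these examples $S$ is the disjoint union of one spare point and the vector spaces $S_b=\mathbb F_{q_b}^{d_b}$, $b\ge1$, with $q_b$ prime. The law $P$ spreads mass $w_b$ uniformly over $S_b$ and puts any remaining mass on the spare point.

To construct a $k$-sample, assign the indices $1,\dots,n$ to these pieces independently, with the prescribed probabilities. Independently for each $b$, take a $k$-sample $(Y_i^{(b)})_{i\le n}$ from the uniform law on $S_b$. Put $Y_i=Y_i^{(b)}$ if $i$ is assigned to $S_b$. For $n<q_b$ and integer $k$, one choice is the classical *polynomial sample* (Joffe, 1974),

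$$Y_i^{(b)}=a_0+ia_1+\dots+i^{k-1}a_{k-1},$$

with the $a_l$ independent and uniform on $S_b$. Its points span a subspace of dimension at most $k$.

We replace $k_n$ by $\lceil k_n\vee n^{1/4}\rceil$, which affects none of the hypotheses below. Thus the finite dimensional distributions converge in every example.

**6.1. EXAMPLE.** *If $\liminf k_n/n^{1/2}=0$, there is a countable Donsker class of sets that fails the CLT for some $k_n$-array.*

Choose $n_b\uparrow\infty$ with $d_b:=k_{n_b}+1\le8^{-b}n_b^{1/2}$. Take $q_b>n_b$ and $w_b=4^{-b}/d_b$. Let $\mathscr C_b$ be the class of linear hyperplanes of $S_b$.

A set shattered by $\mathscr C_b$ is linearly independent, so it has at most $d_b$ points. The uniform entropy bound with envelope $1_{S_b}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$E\|Z_X\|_{\mathscr C_b}\le K(nd_bw_b)^{1/2}\qquad\text{for all }n. \tag{6.1}$$

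Each $\mathscr C_b$ is finite and $\sum_b(d_bw_b)^{1/2}<\infty$. Hence $\mathscr C=\bigcup_b\mathscr C_b$ is Donsker.

In row $n_b$ use the polynomial sample on $S_b$, and use independent points everywhere else. The number $N_b$ of observations in $S_b$ is binomial with mean $n_bw_b\ge2^bn_b^{1/2}$. All these observations lie in one hyperplane, whose probability is at most $w_b/2$. Therefore
$$n_b^{-1/2}\|Z_{Y^{n_b}}\|_{\mathscr C}\ge n_b^{-1/2}(N_b-n_bw_b/2)\to\infty\quad\text{in probability}.$$

The truncation level in (1.2) is also of the right order. Use a single space of dimension $k+1$ and mass $\lambda k/n$, where $1\le\lambda\le n/k$. Then (6.1) gives $D(X)\le K\lambda^{1/2}k$, while $D(Y)\ge\lambda k/2$.

**6.2. EXAMPLE.** *If $k_n=o(n^{1/2})$, there is a countable class of sets that is not Donsker but satisfies the CLT for some $k_n$-array.*

Take $w_b=2^{-b}$, $d_b=16^b$ and $q_b\ge(2^bd_b)^4$. Let $\mathscr C_b$ consist of all linearly independent subsets of $S_b$, and put $\mathscr C=\bigcup_b\mathscr C_b$.

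Among $n=d_b$ independent observations, those in $S_b$ are linearly independent with probability at least $1-2/q_b$. Their number is binomial with mean $2^bn^{1/2}$, whereas $nP(C)\le1$ for $C\in\mathscr C_b$. So $\mathscr C$ is not Donsker.

In row $n$, use the polynomial sample on $S_b$ if $n<q_b$, and independent points otherwise. In the first case the points $Y_i^{(b)}$ are distinct except with probability at most $n^2/\#S_b\le2^{-b}$. When they are distinct, each $C\in\mathscr C_b$ contains at most $k_n$ of them. Also $nP(C)\le1$, so $\|Z_{Y^n}\|_{\mathscr C_b}\le k_n$.

In the second case,

$$E\|Z_{Y^n}\|_{\mathscr C_b}\le d_b\Big(\sum_{x\in S_b}EZ_{Y^n}(\{x\})^4\Big)^{1/4}\le d_b\Big(\frac{3n^2}{\#S_b}+n\Big)^{1/4}\le2^{1-b}n^{1/2}.$$

It follows that, for every $\varepsilon>0$,
$$\lim_{b_0\to\infty}\limsup_n\Pr\Big\{\sup_{b\ge b_0}\|Z_{Y^n}\|_{\mathscr C_b}>\varepsilon n^{1/2}\Big\}=0.$$
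Since $\bigcup_{b<b_0}\mathscr C_b$ is finite, the normalized processes are asymptotically tight. Thus the CLT holds for this array.

**6.3. EXAMPLE.** *If $\liminf k_n/n=0$, there is a countable uniformly bounded Donsker class of functions that fails the CLT for some $k_n$-array.*

Repeat Example 6.1 with $d_b=k_{n_b}+1\le16^{-b}n_b$, $w_b=2^{-b}$ and
$$\mathscr F=\{d_b^{-1/2}1_C: C\in\mathscr C_b,\ b\ge1\}.$$
This class is Donsker by (6.1), since $\sum_bw_b^{1/2}<\infty$. The normalized suprema of the array diverge along $n_b$, because $d_b^{-1/2}w_bn_b^{1/2}\ge2^b$.

If instead $\liminf k_n/n>0$, each row splits into a bounded number of i.i.d. blocks, so asymptotic equicontinuity is preserved for every Donsker class. Thus the order of independence needed to preserve all countable Donsker classes is $n$ for uniformly bounded functions and $n^{1/2}$ for sets.
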